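\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper,total={6in,8.5in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\U}{\mathbb U}
\newcommand{\W}{\mathbb W}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{Area between curves tests for competing risks on the whole follow-up: a sharp square-root rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The area between two estimated cumulative incidence functions, calibrated by the wild bootstrap, gives a test that is sensitive to crossing curves. Its validity is known on a fixed window in which a positive fraction of the sample stays at risk. We remove this restriction for studies with finite follow-up. Suppose that the area is computed until only $m_n=o(n)$ observations remain in one of the groups. The test then detects every difference that occurs during the follow-up. It is asymptotically exact for all hazards and all censoring distributions if and only if $\liminf m_n/\sqrt n>0$. Below this threshold its type I error can approach one. For the area over the entire follow-up, we give a necessary and sufficient condition for a weak limit and, under mild regularity of the incidence, another for bootstrap consistency. The bootstrap can be consistent although the statistic diverges.
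\end{abstract}

\section{Introduction}

When patients can fail from several causes, treatments are usually compared through the cumulative incidence function (CIF) of the cause of interest. The classical tests of \citet{gray} and \citet{pepe} accumulate signed differences, so they can miss CIFs that cross. \citet{lyu} suggested the area between the curves (ABC) instead. Recently, \citet{mack} identified the null limit of the ABC statistic as the $L^1$ norm of a Gaussian process. They also proved that the wild bootstrap \citep{lin,dbp} turns it into an asymptotically exact and consistent test.

Their theorem concerns a window that is fixed in advance and on which the probability of being at risk is bounded away from zero. Differences after this window cannot be detected, however large the sample. In practice, moreover, the window is often chosen after inspecting the risk sets, for instance by stopping when 10--20\% of the patients are left \citep{pocock}.

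The end of the follow-up has mostly been studied for the Kaplan-Meier estimator. \citet{gill} and \citet{ying} obtained weak convergence on the whole support, and \citet{dobler} treated Efron's bootstrap. These results need the reciprocal of the censoring survival function to be integrable with respect to the event distribution. This already fails for uniform censoring and a constant hazard. \citet{tian} justified data-dependent windows for the restricted mean, a linear functional, under conditions on the censoring tail. The idea of avoiding tail conditions by stopping at an intermediate order statistic goes back to \citet{stute} and \citet{csorgo}. The scale $\sqrt n$ is already visible in their approximation errors for the product-limit process. Such approximations do not by themselves give the level of a bootstrap test, since the statistic may have no limit and its window depends on the same data.

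In this paper, we prove that the wild bootstrap ABC test is asymptotically exact for \emph{every} censoring distribution if it is stopped when $\lceil\sqrt n\rceil$ observations remain in one group. It is also consistent against every alternative on the whole follow-up, and no smaller order than $\sqrt n$ is sufficient. For groupwise i.i.d.\ data this contains the theorem of \citet{mack}. We also determine when stopping is unnecessary. The limit theorems in that part are counterparts, for censored competing risks, of results of \citet{bgm} on the uncensored Wasserstein distance. The criterion for the bootstrap is in the spirit of \citet{gz} and \citet{mammen}, who considered linear statistics.

Our proofs rest on a Gaussian comparison for $\ell^1$ norms and on an anti-concentration inequality that is uniform in the window. Neither requires weak convergence of the Aalen-Johansen process. Other Gaussian approximations for $\ell^p$ norms are given by \citet{gf}.

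Section 2 sets up the model. Section 3 describes the null distribution of the area, and Section 4 contains the results on the bootstrap, including the main result, Theorem \ref{thm:main}. Examples and a discussion follow in Sections 5 and 6. The proofs are collected in the Appendix.

\section{Model and Notation}

In each of two independent groups $j=1,2$ we observe $n_j$ i.i.d.\ triplets $(L_i^{(j)},X_i^{(j)},\delta_i^{(j)})$. They consist of an entry time, a later exit time and a status in $\{0,1,2\}$. Status $1$ is the event of interest, $2$ is the competing event and $0$ is censoring. The total size $n=n_1+n_2$ runs through all large integers, and $n_j/n\to\kappa^{(j)}\in(0,1)$. Under left-truncation we condition on the sample sizes.

The cause-specific hazards $\alpha_k^{(j)}$, $k=1,2$, are assumed to exist. The cumulative hazards, the overall survival function and the CIFs are
\[
A_k^{(j)}(t)=\int_0^t\alpha_k^{(j)}(u)\,du,\qquad K^{(j)}=e^{-A_1^{(j)}-A_2^{(j)}},\qquad F_k^{(j)}(t)=\int_0^tK^{(j)}dA_k^{(j)}.
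\]
Let $Y_i^{(j)}(t)=\one(L_i^{(j)}<t\le X_i^{(j)})$ and $N_{k,i}^{(j)}(t)=\one(X_i^{(j)}\le t,\delta_i^{(j)}=k)$. Truncation and censoring are independent in the sense of \citet{abgk}. That is,
\[
M_{k,i}^{(j)}(t)=N_{k,i}^{(j)}(t)-\int_0^tY_i^{(j)}dA_k^{(j)}
\]
is a martingale for the history of individual $i$. Omitting the index $i$ means summing over it. With the Kaplan-Meier estimator $\hat K^{(j)}$, the Aalen-Johansen estimator is $\hat F_k^{(j)}(t)=\int_0^t\hat K^{(j)}(u-)\,dN_k^{(j)}(u)/Y^{(j)}(u)$. It stays constant after the last observation.

Put $y^{(j)}(t)=EY_1^{(j)}(t)$, $g_j(t)=P(X_1^{(j)}\ge t)$ and $g=\min(g_1,g_2)$. We fix a horizon $\tau<\infty$ and assume throughout that, for some $c_0>0$,
\begin{equation}\label{model}
K^{(j)}(\tau)>0\qquad\text{and}\qquad y^{(j)}(t)\ge c_0\,g_j(t)>0\quad(0<t<\tau),\qquad j=1,2.
\end{equation}
Without truncation $y^{(j)}=g_j$. Then \eqref{model} says only that survival to $\tau$ is possible and that the follow-up does not end before $\tau$. In particular, $\tau$ may be the right endpoint of a censoring distribution, and $g$ may decrease to zero there in any way. Entry times that are independent of the event and censoring times, with $P(L\le0)>0$, are also allowed. The fixed-window theory is the case $\inf_{(0,\tau]}y^{(j)}>0$.

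For a fixed $t_1\in[0,\tau)$ we test
\[
H_0:F_1^{(1)}=F_1^{(2)}\text{ on }[t_1,\tau]\qquad\text{against}\qquad H_1:F_1^{(1)}(t)\ne F_1^{(2)}(t)\text{ for some }t\in[t_1,\tau].
\]
Let $F=(F_1^{(1)}+F_1^{(2)})/2$, and exclude the trivial case $F(\tau)=0$. The end of the follow-up is described by the three functions
\[
R(t)=F(\tau)-F(t),\qquad v(t)=\int_0^t\frac{dF}{g},\qquad w(t)=\int_0^t(\tau-u)^2\,dv(u).
\]
For $u\le t$ put $h_1^{(j)}(u,t)=1-F_2^{(j)}(u)-F_1^{(j)}(t)$ and $h_2^{(j)}(u,t)=F_1^{(j)}(u)-F_1^{(j)}(t)$. We write $\U_n$ for a centered continuous Gaussian process with covariance
\[
\Gamma_n(s,t)=\sum_{j,k=1}^2\frac n{n_j}\int_0^{s\wedge t}\frac{h_k^{(j)}(u,s)\,h_k^{(j)}(u,t)}{y^{(j)}(u)}\,dA_k^{(j)}(u),
\]
and $\U$ for the process with $1/\kappa^{(j)}$ in place of $n/n_j$. The symbol $\asymp$ means that a ratio lies between two positive constants.

\section{Asymptotics of the Area based Statistic}

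The ABC statistic with endpoint $s\le\tau$ is
\[
T_n(s)=\sqrt n\int_{t_1}^s|\hat F_1^{(1)}(t)-\hat F_1^{(2)}(t)|\,dt,
\]
with $T_n(s)=0$ for $s\le t_1$. We first determine exactly when the limit found by \citet{mack} extends to the whole follow-up.

\begin{theorem}\label{thm:limit}
Assume $H_0$. Let $\tau_n\le\tau$ be possibly data-dependent endpoints with $\tau_n\xrightarrow p\tau$. If
\begin{equation}\label{int}
\int_0^\tau\sqrt{v(t)}\,dt<\infty,
\end{equation}
then $T_n(\tau_n)\xrightarrow d\int_{t_1}^\tau|\U(t)|\,dt$. If \eqref{int} fails, then $T_n(\tau_n)\xrightarrow p\infty$.
\end{theorem}

The analogue of the condition of \citet{gill} is $v(\tau)<\infty$, which is much stronger than \eqref{int}. When \eqref{int} fails, the statistic may still converge after centering. For the next result, and for Theorem \ref{thm:whole}(b), we assume that for some $q>1$
\begin{equation}\label{reg}
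0<R(\tau-x/q)\le\tfrac12R(\tau-x)\qquad\text{for all small }x>0.
\end{equation}
This does not involve the censoring. It holds if $\alpha_1^{(j)}(\tau-x)\asymp x^\beta$ for some $\beta>-1$, and so for every hazard that is continuous and positive at $\tau$. Define
\[
s_n=\sup\{t<\tau:n\,g(t)R(t)\ge1\},
\]
and let $c_n$ and $d_n^2$ be the mean and variance of $\int_{t_1}^\tau|\U_n(t\wedge s_n)|\,dt$.

\begin{theorem}\label{thm:centered}
Assume $H_0$ and \eqref{reg}.
\begin{itemize}
\item[(a)] If $w(\tau)<\infty$, then $T_n(\tau)-c_n\xrightarrow d\lim_{s\uparrow\tau}\int_{t_1}^s(|\U(t)|-E|\U(t)|)\,dt$, where the last limit exists in $L^2$.
\item[(b)] If $w(\tau)=\infty$ and $x\mapsto w(\tau-x)$ is slowly varying at zero, then $d_n^2\asymp w(s_n)$ and $(T_n(\tau)-c_n)/d_n\xrightarrow dN(0,1)$.
\end{itemize}
\end{theorem}

Thus a normal limit, which \citet{mack} ruled out on fixed windows, does occur on the whole follow-up for certain censoring distributions. The user will not know which case applies. We therefore need a calibration that works in all of them.

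\section{Wild Bootstrap Test}

Let $G_i^{(j)}$ be i.i.d.\ multipliers, independent of the data, with mean zero, variance one and finite fourth moment. Let $\hat h_k^{(j)}$ be $h_k^{(j)}$ with the CIFs replaced by their estimators. We use the same resampling statistic as \citet{mack}:
\[
\hat V^{(j)}(t)=\sqrt n\sum_{i=1}^{n_j}G_i^{(j)}\sum_{k=1}^2\int_0^t\frac{\hat h_k^{(j)}(u,t)}{Y^{(j)}(u)}\,dN_{k,i}^{(j)}(u),\qquad
\tilde T_n(s)=\int_{t_1}^s|\hat V^{(1)}-\hat V^{(2)}|\,dt.
\]
Write $P^*$ and $E^*$ for probability and expectation given the data. Let $q^*_{n,\alpha}(s)$ be the $(1-\alpha)$-quantile of $\tilde T_n(s)$ under $P^*$, and put $\varphi^*_{n,\alpha}(s)=\one(T_n(s)>q^*_{n,\alpha}(s))$.

For positive integers $m_n$, let $X_{[m_n]}^{(j)}$ be the $m_n$-th largest exit time in group $j$, and set
\[
\hat\tau_n=\min\bigl(\tau,X^{(1)}_{[m_n]},X^{(2)}_{[m_n]}\bigr).
\]
Without truncation, this is the last time up to $\tau$ at which both groups have at least $m_n$ individuals at risk. If $\tau$ is the end of the common follow-up, it can be omitted from the minimum and need not be known.

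\begin{theorem}\label{thm:main}
Let $m_n=o(n)$ and $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] If $\liminf m_n/\sqrt n>0$, then $E\varphi^*_{n,\alpha}(\hat\tau_n)\to\alpha$ in every model of Section 2 that satisfies $H_0$.
\item[(b)] If $\liminf m_n/\sqrt n=0$, then there is such a model, without truncation, in which $\limsup E\varphi^*_{n,\alpha}(\hat\tau_n)=1$.
\item[(c)] Under $H_1$, both $E\varphi^*_{n,\alpha}(\hat\tau_n)$ and $E\varphi^*_{n,\alpha}(\tau)$ tend to $1$.
\end{itemize}
\end{theorem}

Neither \eqref{int} nor \eqref{reg} is assumed here. If $\inf_{(0,\tau]}y^{(j)}>0$ for both groups, then $P(\hat\tau_n=\tau)\to1$, and the test reduces to that of \citet{mack}. Part (b) shows that a diverging number at risk is not enough.

\begin{algorithm}
Fix $\alpha$ and a large number of bootstrap replications.
\begin{itemize}
\item[(1)] Take $m_n=\lceil\sqrt n\rceil$ and compute $\hat\tau_n$ and $T_n(\hat\tau_n)$.
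\item[(2)] Keeping $\hat\tau_n$ fixed, compute $\tilde T_n(\hat\tau_n)$ for independent sets of multipliers.
\item[(3)] Reject if $T_n(\hat\tau_n)$ exceeds the empirical $(1-\alpha)$-quantile of these values.
\end{itemize}
\end{algorithm}

It remains to decide when one can do without stopping. We call the bootstrap \emph{consistent at} $\tau_n$ if
\begin{equation}\label{cons}
\sup_z\bigl|P^*(\tilde T_n(\tau_n)\le z)-P(T_n(\tau_n)\le z)\bigr|\xrightarrow p0.
\end{equation}

\begin{theorem}\label{thm:whole}
Assume $H_0$.
\begin{itemize}
\item[(a)] Under \eqref{int}, the bootstrap is consistent at any endpoints $\tau_n$ as in Theorem \ref{thm:limit}, and $E\varphi^*_{n,\alpha}(\tau_n)\to\alpha$.
\item[(b)] Under \eqref{reg}, the bootstrap is consistent at $\tau$ if and only if
\begin{equation}\label{crit}
\theta(t):=\frac{(\tau-t)^2R(t)}{g(t)}=o(w(t))\qquad\text{as }t\uparrow\tau.
\end{equation}
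In that case $E\varphi^*_{n,\alpha}(\tau)\to\alpha$.
\end{itemize}
\end{theorem}

The criterion does not depend on the distribution of the multipliers. It holds in both cases of Theorem \ref{thm:centered}, because \eqref{reg} gives
\begin{equation}\label{slow}
\theta(\tau-x)\le2q^2\{w(\tau-x/q)-w(\tau-x)\}.
\end{equation}
The necessity in (b) refers to \eqref{cons}. It does not assert a wrong level in every model in which \eqref{crit} fails.

\section{Examples}

Assume $H_0$, let $\alpha_1^{(j)}\asymp1$ near $\tau$, and let $g(\tau-x)\asymp x^\gamma\log^\delta(1/x)$. Then $\theta(\tau-x)\asymp x^{3-\gamma}\log^{-\delta}(1/x)$, and elementary integration gives the following classification.
\begin{center}
\begin{tabular}{lll}
\hline
Censoring tail & Behavior of $T_n(\tau)$ & Bootstrap at $\tau$\\\hline
$\gamma<3$, or $\gamma=3$ and $\delta>2$ & converges & consistent\\
$\gamma=3$, $1<\delta\le2$ & diverges, converges after centering & consistent\\
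$\gamma=3$, $\delta\le1$ & diverges, asymptotically normal & consistent\\
$\gamma>3$ & diverges & inconsistent\\\hline
\end{tabular}
\end{center}
The test of Algorithm 1 is asymptotically exact in every row. For $\delta=0$, the fixed-window theory covers $\gamma=0$ and the condition $v(\tau)<\infty$ covers $\gamma<1$. Uniform censoring has $\gamma=1$.

The unstopped test can fail completely even in a smooth model. Take $[t_1,\tau]=[0,1]$ and equal constant positive hazards. Leave group 2 uncensored before time $1$, and let the censoring time of group 1 exceed $1-x$ with probability $e^{1-1/x}$. Define $x_n\sim1/\log n$ by $nx_ne^{-1/x_n}=1$. The expected number of events in group 1 after $1-x_n$ is $O(nx_n^2e^{-1/x_n})=o(1)$. With probability tending to one, $\hat F_1^{(1)}$ and $\hat V^{(1)}$ are therefore constant on $[1-x_n,1]$, while $F$ has slope bounded below. Hence $T_n(1)\ge c\sqrt n\,x_n^2-O_p(1)$ for some $c>0$. On the other hand $v(1-x)=O(x^2e^{1/x})$, so Lemma \ref{lem:mom}(b) below gives
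\[
E^*\tilde T_n(1)=O_p\Bigl(1+\int_0^1\sqrt{v(t\wedge(1-x_n))}\,dt\Bigr)=O_p(\sqrt n\,x_n^{5/2}).
\]
Thus the type I error of $\varphi^*_{n,\alpha}(1)$ tends to one. With the square-root rule it tends to $\alpha$.

\section{Conclusion and Discussion}

The wild bootstrap ABC test does not need a prespecified window with a positive fraction at risk. Stopping when $\lceil\sqrt n\rceil$ observations remain discards a vanishing fraction of the sample. It gives the nominal asymptotic level whatever the censoring tail, and it retains consistency on the whole follow-up. The order $\sqrt n$ cannot be lowered.

Our statements are asymptotic for each fixed model, and we have not investigated finite samples numerically. We assume i.i.d.\ observations within groups and existing hazards. On fixed windows, \citet{mack} also allow more general filtering and discuss tied event times. These extensions, and the cases $\tau=\infty$ and $K^{(j)}(\tau)=0$, are not treated here.

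\appendix
\section*{Appendix}
\section{Proofs}

Constants $c,C>0$ may change from line to line. They may depend on the model, the multiplier distribution and $\sup n/n_j$, but not on $n$, on time points or on the measures $\mu$ below. We use three classical facts, see \citet{blm} and \citet{cgs}.
\begin{itemize}
\item \emph{Efron-Stein.} A function $f$ of independent variables satisfies $\Var f\le\sum_iE(f-f_i)^2$ whenever $f_i$ does not depend on the $i$-th variable.
\item \emph{Poincar\'e.} If $Z\sim N(0,\Gamma)$ and $f$ is Lipschitz, then $\Var f(Z)\le E\,\nabla f(Z)^\top\Gamma\,\nabla f(Z)$.
\item \emph{Berry-Esseen.} Consider a sum of independent centered variables with variance $\sigma^2$, whose third absolute moments add up to $\beta$. Its Kolmogorov and Wasserstein distances to $N(0,\sigma^2)$ are at most $C\beta/\sigma^3$ and $C\beta/\sigma^2$, with $C$ absolute.
\end{itemize}

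\subsection{Preliminary results}

When only one group is involved we drop the superscript $(j)$. Put $v_j(t)=\int_0^tdF/g_j\le v(t)$. We have $K(\tau)\le h_1\le1$, $|h_2(u,t)|\le2g_j(u)v_j(t)$, $dA_1\le C\,dF$ and $A_2(\tau)<\infty$. Therefore
\begin{equation}\label{key}
\sum_k\int_0^t\frac{|h_k(u,t)|}{y(u)}\,dA_k(u)\le Cv_j(t).
\end{equation}
Under $H_0$ we have $dF_1^{(j)}=dF$ after $t_1$, while $y^{(j)}\asymp1$ before $t_1$. Together with \eqref{key} this gives
\begin{equation}\label{cov}
\sum_j\int_0^t\frac{dA_1^{(j)}}{y^{(j)}}\asymp v(t),\qquad\Gamma_n(s,t)\asymp v(s\wedge t).
\end{equation}
Let $V^{(j)}=\sqrt n(\hat F_1^{(j)}-F_1^{(j)})$, and define
\[
\xi_i(t)=\sum_k\int_0^t\frac{h_k(u,t)}{y(u)}\,dM_{k,i}(u),\qquad\eta_i(t)=\sum_k\int_0^t\frac{h_k(u,t)}{y(u)}\,dN_{k,i}(u).
\]
The linearizations of $V^{(j)}$ and $\hat V^{(j)}$ are $S^{(j)}=\frac{\sqrt n}{n_j}\sum_i\xi_i$ and $\tilde S^{(j)}=\frac{\sqrt n}{n_j}\sum_iG_i\eta_i$.

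\begin{lemma}\label{lem:mom}
In each group, under $H_0$ as well as $H_1$, the following hold.
\begin{itemize}
\item[(a)] $\sup_{[0,\tau]}|\hat F_k-F_k|\xrightarrow p0$ and $Q:=\int_0^\tau Y^{-2}d(N_1+N_2)\xrightarrow p0$.
\item[(b)] $EV(t)^2+E\hat V(t)^2\le Cv_j(t)$.
\item[(c)] If $g_j(t)>0$, then $E|V(t)-S(t)|+E|\hat V(t)-\tilde S(t)|\le C/(\sqrt n\,g_j(t))$.
\item[(d)] For $s\le t\le\tau$ write $\hat V(t)-\hat V(s)=W(t)+W'(t)$, where $W(t)$ consists of the terms of $\hat V(t)$ that belong to cause 1 events in $(s,t]$. With $a=\int_{(s,\tau]}dN_1/Y$,
\[
\hat F_1(t)-\hat F_1(s)\le a,\quad E^*W(t)^2\le na^2,\quad E^*W'(t)^2\le na^2Q,\quad Ea\le CR(s).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $J=\one(Y>0)$, with $J/Y=0$ if $Y=0$. Apply the product rule to $u\mapsto\hat F_1(u)+\hat K(u)(F_1(t)-F_1(u))/K(u)$ on $[0,t]$. This gives the Duhamel identity
\begin{equation}\label{duh}
\hat F_1(t)-F_1(t)=\sum_k\int_0^t\frac{\hat K(u-)}{K(u)}\,h_k(u,t)\Bigl\{\frac JY\,dM_k-(1-J)\,dA_k\Bigr\}(u).
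\end{equation}
Since $Y(u)$ is binomial with mean at least $cng_j(u)$,
\begin{equation}\label{bin}
E\frac JY+P(Y=0)\le C\min\Bigl(1,\frac1{ng_j}\Bigr),\qquad P\bigl(Y<\tfrac12EY\bigr)\le\frac C{(ng_j)^2}.
\end{equation}
Put $D(t)=\sup_{u\le t}\sum_k|\hat F_k(u)-F_k(u)|$. Each $h_k(u,t)$ is a bounded function of $u$ minus $F_1(t)$. So Doob's inequality applies to \eqref{duh} and to its analogue for cause 2. Using Cauchy-Schwarz for the $dA_k$ terms, we obtain
\begin{equation}\label{sup}
ED(t)^2+E\int_0^t\frac{d(N_1+N_2)}{Y^2}\le C\int_0^t\min\Bigl(1,\frac1{ng_j}\Bigr)d(A_1+A_2)\le\frac C{ng_j(t)}.
\end{equation}
Dominated convergence in the middle term at $t=\tau$ proves (a).

The bound for $V$ in (b) follows from \eqref{duh}, \eqref{bin} and \eqref{key}. For any deterministic $\chi\ge0$ we have
\begin{equation}\label{chi}
nE\Bigl[\int_0^\tau\chi\,\frac{dN_1}{Y^2}+\int_0^\tau\Bigl(\int_{(u,\tau]}\chi\,d\hat F_1\Bigr)\frac{dN_2(u)}{Y(u)^2}\Bigr]\le C\int_0^\tau\chi\,dv_j.
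\end{equation}
For the first term, compensate $N_1$ and use \eqref{bin}. In the second, interchange the integrals. The integrand of $dN_1$ is then predictable, and we compensate and use \eqref{sup}. Since $|\hat h_k|\le1$, the choice $\chi=\one_{[0,t]}$ bounds $E\hat V(t)^2$.

For (c), split according to whether $Y\ge\frac12EY$. By \eqref{bin} and \eqref{sup},
\begin{equation}\label{rel}
E\Bigl[\frac JY\Bigl\{\Bigl(\frac{\hat K_-}K-1\Bigr)^2+\Bigl(\frac Y{EY}-1\Bigr)^2\Bigr\}\Bigr]\le\frac C{(ng_j)^2}.
\end{equation}
Subtract $S(t)/\sqrt n$ from \eqref{duh}. The martingale part has second moment at most $C/(ng_j(t))^2$ by \eqref{rel}. So does the remaining part, by the second bound in \eqref{bin}. Next, the conditional standard deviation of $(\hat V(t)-\tilde S(t))/\sqrt n$ is at most
\[
2D(t)\Bigl(\int_0^t\frac{d(N_1+N_2)}{Y^2}\Bigr)^{1/2}+\Bigl(\int_0^t\Bigl(\frac1Y-\frac1{EY}\Bigr)^2d(N_1+N_2)\Bigr)^{1/2}.
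\]
By \eqref{sup} and \eqref{rel}, its mean is at most $C/(ng_j(t))$. This proves (c).

In (d), the coefficient in $W'(t)$ of an event at time $u$ is at most $\sqrt n(\hat F_1(t)-\hat F_1(s))/Y(u)$ in absolute value. The other claims follow from $\hat K\le1$, $|\hat h_1|\le1$ and $Ea\le A_1(\tau)-A_1(s)$.
\end{proof}

The next bound does not involve the mean of the norm, which may be much larger than its fluctuations. The interpolation in the second half of the proof is the standard one, see \citet{cck}.

\begin{lemma}\label{lem:comp}
Let $\zeta_1,\dots,\zeta_n$ be independent centered vectors in $\mathbb R^d$ with sum $S$. Let $Z$ be centered Gaussian with the same covariance $\Gamma$ as $S$, and put $\sigma_l^2=\Gamma_{ll}$. Suppose that $\sum_iE\zeta_{il}^4\le\lambda_l^2\sigma_l^2$ with $\lambda_l\ge0$, and set
\[
\Lambda=\sum_l\lambda_l,\qquad B^2=\sum_iE\|\zeta_i\|_1^2,\qquad\Theta=\sum_iE\|\zeta_i\|_1^3.
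\]
Let $\Psi(x)=\sum_l\pm|x_l|$ with any fixed signs. For $0<\eps\le1$ and an absolute constant $C$,
\[
|Ee^{\mathrm i\Psi(S)}-Ee^{\mathrm i\Psi(Z)}|\le C\bigl(\sqrt\eps B+\sqrt{B\Lambda}+\eps^{-2}(1+B)\Lambda+\Theta\bigr).
\]
\end{lemma}

\begin{proof}
Discard coordinates with $\sigma_l=0$. By Cauchy-Schwarz, $\sum_iE|\zeta_{il}|^3\le\lambda_l\sigma_l^2$. Fix a smooth $\phi$ with $|\phi'|\le1$ and $\phi(x)=|x|$ for $|x|\ge1$. Put
\[
\Psi_\eps(x)=\sum_l\pm\eps\sigma_l\,\phi\bigl(x_l/(\eps\sigma_l)\bigr),\qquad\Delta=\Psi-\Psi_\eps.
\]
Then $|\partial_l\Delta(x)|\le2\cdot\one(|x_l|\le\eps\sigma_l)$. The Wasserstein bound, applied to each coordinate, gives $|E\Delta(S)-E\Delta(Z)|\le C\Lambda$. The Poincar\'e inequality gives
\begin{equation}\label{smooth}
\Var\Delta(Z)\le4\eps\sum_{l,l'}|\Gamma_{ll'}|\le4\eps B^2.
\end{equation}
We also have $\sup_zP(|S_l-\zeta_{il}-z|\le\eps\sigma_l)\le C(\eps+\lambda_l/\sigma_l)$. This is trivial if $\lambda_l>\sigma_l/2$. Otherwise $E\zeta_{il}^2\le\lambda_l\sigma_l\le\sigma_l^2/2$, and the Kolmogorov bound applies. Integrating along the segment from $S-\zeta_i$ to $S$ yields
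\[
(\Delta(S)-\Delta(S-\zeta_i))^2\le4\|\zeta_i\|_1\sum_l|\zeta_{il}|\int_0^1\one(|S_l-\zeta_{il}+u\zeta_{il}|\le\eps\sigma_l)\,du.
\]
Condition on $\zeta_i$ and use $\sum_iE\|\zeta_i\|_1|\zeta_{il}|\le B\sigma_l$. By Efron-Stein, $\Var\Delta(S)\le C(\eps B^2+B\Lambda)$.

It remains to compare the means of $f=e^{\mathrm i\Psi_\eps}$. In three directions whose coordinates are bounded in absolute value by those of a vector $z\ge0$, the third derivative of $f$ is at most $C\Pi(z)$, where
\[
\Pi(z)=\eps^{-2}\sum_l\frac{z_l^3}{\sigma_l^2}+\eps^{-1}\|z\|_1\sum_l\frac{z_l^2}{\sigma_l}+\|z\|_1^3.
\]
Take $Z$ and copies $\zeta_i'$ of the $\zeta_i$ independent of everything else. Put $S_r=\sqrt rS+\sqrt{1-r}Z$ and $S_r^i=S_r-\sqrt r\zeta_i$. Taylor's formula and Gaussian integration by parts give
\[
2\frac d{dr}Ef(S_r)=\sum_iE\Bigl\{\int_0^1f''(S_r^i+u\sqrt r\zeta_i)[\zeta_i,\zeta_i]\,du-f''(S_r)[\zeta_i',\zeta_i']\Bigr\}.
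\]
The two expectations cancel if both second derivatives are evaluated at $S_r^i$. So the right side is at most $C\sum_iE\Pi(|\zeta_i|+|\zeta_i'|)$ in modulus. Since $\sum_iE\|\zeta_i\|_1\zeta_{il}^2\le B\lambda_l\sigma_l$, also with $\zeta_i'$ in either factor, this is at most $C(\eps^{-2}\Lambda+\eps^{-1}B\Lambda+\Theta)$.
\end{proof}

From now on $\mu$ denotes a finite measure on an interval $[0,s]$ with $s\le\tau$ and $g(s)>0$. We put $\|f\|_\mu=\int|f|\,d\mu$ and
\[
b(\mu)^2=\iint v(t\wedge t')\,\mu(dt)\mu(dt')=\int\mu[u,\tau]^2\,dv(u),\qquad\Lambda_n(\mu)=\int\frac{d\mu}{\sqrt n\,g}.
\]
We may approximate $\mu$ by rounding its mass down to finer and finer finite grids. This does not increase $b$ or $\Lambda_n$. All our processes are c\`adl\`ag without fixed discontinuities, so their norms converge almost surely.

\begin{lemma}\label{lem:anti}
Assume $H_0$ and $b(\mu)>0$. For $0<\eps<1$,
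\[
\sup_zP\bigl(\bigl|\|\U_n\|_\mu-z\bigr|\le\eps\,b(\mu)\bigr)\le\frac C{\log(1/\eps)}.
\]
Moreover, $\Var\|\U_n\|_\mu\asymp b(\mu)^2$.
\end{lemma}

\begin{proof}
\emph{Brownian motion.} Let $\beta$ be a Brownian motion and $\nu$ a finite measure on a bounded subset of $[0,\infty)$, with $\ell^2=\iint(u\wedge u')\,d\nu\,d\nu>0$. We first show that
\begin{equation}\label{bm}
\sup_zP\Bigl(\Bigl|\int|\beta|\,d\nu-z\Bigr|\le\eps\ell\Bigr)\le5\eps^{1/3}.
\end{equation}
By L\'evy's theorem we may replace the process $|\beta(u)|$ by $\max_{r\le u}(\beta(u)-\beta(r))$. The nonincreasing function $f(r)=\nu[r,\infty)/\ell$ has $\int f^2=1$. Write $\beta=\beta^\perp+Z\int_0^\cdot f$, where $Z=\int f\,d\beta$ is standard normal and independent of $\beta^\perp$. Our functional equals $\psi(Z)$, where
\[
\psi(x)=\int\max_{r\le u}\Bigl(\beta^\perp(u)-\beta^\perp(r)+x\int_r^uf\Bigr)\nu(du)
\]
is convex and nondecreasing. If $r_u$ is the last minimum point of $\beta$ on $[0,u]$, the right derivative satisfies
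\[
\psi'(Z)\ge\int(1-r_u/u)\,uf(u)\,\nu(du).
\]
The measure $uf(u)\nu(du)$ has mass at least $\ell/2$. If $\psi'(Z)<\delta\ell$, then $1-r_u/u\le4\delta$ on at least half of this mass. By the arcsine law, $P(1-r_u/u\le4\delta)\le2\sqrt\delta$ for each $u>0$. Markov's inequality gives $P(\psi'(Z)<\delta\ell)\le4\sqrt\delta$. Given $\beta^\perp$, convexity shows that $\{x:\psi'(x)\ge\delta\ell,\ |\psi(x)-z|\le\eps\ell\}$ has length at most $2\eps/\delta$. Its normal probability is thus at most $\eps/\delta$. The choice $\delta=\eps^{2/3}$ proves \eqref{bm}.

\emph{Transfer to $\U_n$.} The process $\U_n$ is the sum of two independent processes, one for each group, of the form
\[
\sum_k\int_0^th_k(u,t)\,d\W_k(u)=\int_0^tK\,d\W_1-\int_0^t(\W_1+\W_2)\,dF_1.
\]
Here $\W_1,\W_2$ are independent Gaussian martingales with variance functions $(n/n_j)\int dA_k/y$. The first term on the right is a Brownian motion run on the deterministic clock $\varrho_j=(n/n_j)\int K^2dA_1/y$. The rest is a drift $\int\vartheta\,d\varrho_j$ with $\vartheta=-(\W_1+\W_2)\,n_jy/(nK)$. Since $E(\W_1+\W_2)^2\le C/g_j$ and $y\le g_j$,
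\[
E\int\vartheta^2d\varrho_j=\frac{n_j}n\int E(\W_1+\W_2)^2\,y\,dA_1\le C.
\]
The law of a Brownian motion plus an adapted drift $\int\vartheta$ has relative entropy at most $\frac12E\int\vartheta^2$ with respect to Wiener measure \citep[Proposition 1]{lehec}. Entropy adds over independent components and does not increase under mappings. Hence the law $P_1$ of $\U_n$ on $[0,s]$ has entropy at most $C$ with respect to the law $P_0$ of $\beta\circ(\varrho_1+\varrho_2)$. It follows that $P_1(\mathcal E)\log(1/P_0(\mathcal E))\le C+\log2$ for every event $\mathcal E$.

By \eqref{cov}, $\varrho_1+\varrho_2\asymp v$. Applying \eqref{bm} to the image of $\mu$ under $\varrho_1+\varrho_2$ proves the first claim. That claim implies the lower variance bound. The upper bound follows from the Poincar\'e inequality and \eqref{cov}.
\end{proof}

Let $V_n,\hat V_n,S_n,\tilde S_n$ be the differences between groups 1 and 2 of $V^{(j)},\hat V^{(j)},S^{(j)},\tilde S^{(j)}$. A prime on $\hat V_n$, $\tilde S_n$ or $\tilde T_n$ indicates a second, independent set of multipliers.

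We call a sequence of random triples \emph{asymptotically i.i.d.} if the following holds after a deterministic centering and scaling, common to the three coordinates. Every subsequence has a further subsequence that converges in distribution to three i.i.d.\ variables with a continuous distribution function. The use of two bootstrap copies follows \citet{bk}.

\begin{lemma}\label{lem:triple}
If $(T_n(\tau_n),\tilde T_n(\tau_n),\tilde T_n'(\tau_n))$ is asymptotically i.i.d., then \eqref{cons} holds and $E\varphi^*_{n,\alpha}(\tau_n)\to\alpha$. This is true for any sequence of laws of the data.
\end{lemma}

\begin{proof}
Normalize the statistics and pass to a subsequence with limiting distribution function $D$. The bootstrap distribution function $\hat D_n$ satisfies $E\hat D_n(z)\to D(z)$ and $E\hat D_n(z)^2\to D(z)^2$. As $D$ is continuous, $\sup|\hat D_n-D|\xrightarrow p0$. This gives \eqref{cons}. It also shows that $\hat D_n(T_n)$ and $\hat D_n(T_n-)$ are asymptotically uniform, which gives the level.
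\end{proof}

\begin{lemma}\label{lem:main}
Assume $H_0$. Let $\mu_n$ be deterministic, with $b_n=b(\mu_n)>0$ and $\Lambda_n(\mu_n)=o(b_n)$. Then the triples
\[
(\|S_n\|_{\mu_n},\|\tilde S_n\|_{\mu_n},\|\tilde S_n'\|_{\mu_n})\quad\text{and}\quad(\|V_n\|_{\mu_n},\|\hat V_n\|_{\mu_n},\|\hat V_n'\|_{\mu_n})
\]
are asymptotically i.i.d.\ with centering $E\|\U_n\|_{\mu_n}$ and scale $b_n$. Along any subsequence they have the same limits as three independent copies of $\|\U_n\|_{\mu_n}$, normalized in the same way.
\end{lemma}

\begin{proof}
An individual has at most one event, so $|\xi_i(t)|+|\eta_i(t)|\le C/g(t)$. We claim that also
\begin{equation}\label{norm}
E\|\xi_i\|_\mu^2+E\|\eta_i\|_\mu^2\le Cb(\mu)^2.
\end{equation}
Put $\bar h_k(u)=\int_{[u,\tau]}|h_k(u,t)|\,\mu(dt)$. Then $\bar h_1(u)\le\mu[u,\tau]$ and
\[
\bar h_2(u)^2=\Bigl(\int_u^\tau\mu[r,\tau]\,dF_1(r)\Bigr)^2\le2g(u)\,b(\mu)^2.
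\]
Hence $\sum_k\int\bar h_k^2\,dA_k/y\le Cb(\mu)^2$. Both norms in \eqref{norm} are at most $\sum_k\int(\bar h_k/y)(dN_{k,i}+Y_i\,dA_k)$. The second moment of this variable is at most $C\sum_k\int\bar h_k^2\,dA_k/y$, by Cauchy-Schwarz for the $dA_k$ part. This proves \eqref{norm}.

The processes $S_n,\tilde S_n,\tilde S_n'$ are uncorrelated, and each has covariance $\Gamma_n$. Fix $e\in\mathbb R^3$ and round $\mu_n$ to a grid. Apply Lemma \ref{lem:comp} to the vectors, one per individual, with coordinates
\[
\pm\frac{\sqrt n\,\mu_n\{t\}}{n_jb_n}\bigl(e_1\xi_i(t),\,e_2G_i\eta_i(t),\,e_3G_i'\eta_i(t)\bigr),\qquad t\text{ in the grid}.
\]
The sign in front is that of the group, and the signs in $\Psi$ are those of $e_1,e_2,e_3$. The two bounds above and $EG_i^4<\infty$ give $B\le C$ and $\Lambda+\Theta\le C\Lambda_n(\mu_n)/b_n$, where $C$ may depend on $e$.

Refine the grid, let $n\to\infty$, and then let $\eps\to0$. After division by $b_n$, the characteristic functions of the first triple and of three independent copies of $\|\U_n\|_{\mu_n}$ differ by $o(1)$. Lemma \ref{lem:anti} supplies tightness after centering, and continuity of all limits. By Lemma \ref{lem:mom}(c), the two triples differ by $O_p(\Lambda_n(\mu_n))$.
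\end{proof}

\begin{lemma}\label{lem:cut}
Assume $H_0$, \eqref{reg} and \eqref{crit}. Let $\mu_n$ be the image of Lebesgue measure on $[t_1,\tau]$ under $t\mapsto t\wedge s_n$, and let $b_n=b(\mu_n)$. Then $b_n^2\asymp w(s_n)$, $\Lambda_n(\mu_n)=o(b_n)$, and
\[
T_n(\tau)=\|V_n\|_{\mu_n}+o_p(b_n),\qquad\tilde T_n(\tau)=\|\hat V_n\|_{\mu_n}+o_p(b_n).
\]
\end{lemma}

\begin{proof}
We have $s_n<\tau$, $s_n\to\tau$ and $b_n^2=\int_0^{s_n}(\tau-u\vee t_1)^2dv(u)\asymp w(s_n)$. Left-continuity of $g$ gives $ng(s_n)R(s_n)\ge1$. Fix $s$ close to $\tau$. For $s\le t\le s_n$, iteration of \eqref{reg} yields, with $\beta=\log2/\log q$,
\[
\frac{(\tau-t)^2}{ng(t)^2}\le\theta(t)\frac{R(s_n)}{R(t)}\le2\theta(t)\Bigl(\frac{\tau-s_n}{\tau-t}\Bigr)^\beta.
\]
Integrating, and including the atom at $s_n$, we get
\[
\Lambda_n(\mu_n)\le\frac\tau{\sqrt n\,g(s)}+C\sup_{[s,s_n]}\sqrt\theta.
\]
Divide by $b_n$, let $n\to\infty$ and then $s\uparrow\tau$. By \eqref{crit}, $\Lambda_n(\mu_n)=o(b_n)$.

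Under $H_0$ we have $V_n=\sqrt n(\hat F_1^{(1)}-\hat F_1^{(2)})$ on $[t_1,\tau]$. By Lemma \ref{lem:mom}(a) and (d), both remainders are $O_p(\sqrt n(\tau-s_n)R(s_n))$. For $t>s_n$ we have $n(\tau-t)^2R(t)^2\le\theta(t)$. Letting $t\downarrow s_n$ gives
\[
n(\tau-s_n)^2R(s_n)^2\le w(s_n)\sup_{(s_n,\tau)}\theta/w=o(b_n^2).\qedhere
\]
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorems \ref{thm:limit} and \ref{thm:whole}(a)]
Fix $s<\tau$ close to $\tau$, and apply Lemma \ref{lem:main} to Lebesgue measure on $[t_1,s]$. It shows that $(T_n(s),\tilde T_n(s),\tilde T_n'(s))$ converges to three independent copies of $\int_{t_1}^s|\U|\,dt$.

Suppose that \eqref{int} holds. On $\{\tau_n\ge s\}$, replacing $s$ by $\tau_n$ changes each coordinate by at most a variable with mean at most $C\int_s^\tau\sqrt v\,dt$, by Lemma \ref{lem:mom}(b). Letting $s\uparrow\tau$, we see that the triple at $\tau_n$ converges to three independent copies of $\int_{t_1}^\tau|\U|\,dt$. The bound of Lemma \ref{lem:anti} is uniform in $n$ and $s$, so this limit has no atoms. Lemma \ref{lem:triple} now applies.

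Suppose that \eqref{int} fails. For an event $\mathcal E$ of probability $p>0$, normality and \eqref{cov} give $E\one_{\mathcal E}|\U(t)|\ge cp^2\sqrt{v(t)}$. So $\int_{t_1}^\tau|\U|\,dt$ cannot be bounded on $\mathcal E$, and it is almost surely infinite. For every $s<\tau$ we have $P(T_n(\tau_n)\ge T_n(s))\to1$. Hence $T_n(\tau_n)\xrightarrow p\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:centered}]
By \eqref{slow} and Lemmas \ref{lem:anti}, \ref{lem:main} and \ref{lem:cut}, we have $d_n^2\asymp b_n^2\asymp w(s_n)$. By the same lemmas, it suffices to prove both limits with $\|\U_n\|_{\mu_n}$ in place of $T_n(\tau)$.

(a) For fixed $s<\tau$, the centered integral over $[t_1,s]$ converges to its counterpart for $\U$. By Lemma \ref{lem:anti}, the rest has variance at most $C\int_0^\tau(\tau-u\vee s)^2dv(u)$. This tends to zero as $s\uparrow\tau$, by dominated convergence. The same bound for $\U$ shows that the $L^2$ limit exists.

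(b) We first show that
\[
\omega_n:=\sup_{s\le s_n,\ v(s)>0}v(s)^{-1/2}\int_0^s(\tau-u)\,dv(u)=o(b_n).
\]
Given $s$ and $\delta\in(0,1)$, choose $s'$ with $v(s')=\delta v(s)$, and put $s''=\tau-\delta(\tau-s')$. Split the integral at $s'$ and $s''\wedge s$. Use Cauchy-Schwarz on the first two parts, and $(\tau-s')^2v(s')\le w(s')$ on the third. The expression under the supremum is then at most $2\sqrt{\delta w(s')}+\sqrt{w(s'')-w(s')}$. Since $w$ is slowly varying and unbounded, the last term is $o(b_n)$ uniformly in $s'\le s_n$. Now let $\delta\to0$.

We use the following consequence of \citet[Theorem 2.2]{chatterjee}. If $X$ is a standard normal vector and $f\in C^2$, the total variation distance between $f(X)$ and the normal law with the same mean and variance is at most
\[
2\sqrt5\,\sup\|\nabla f\|\,\sup\|\nabla^2f\|_{\mathrm{op}}/\Var f(X).
\]
Round $\mu_n$ to a fine grid $(u_l)$, and write $(\mu_n\{u_l\}\U_n(u_l))_l=\Gamma^{1/2}X$. Take $f(X)=\Psi_\eps(\Gamma^{1/2}X)$, with $\Psi_\eps$ as in Lemma \ref{lem:comp} and all signs positive. Then $\|\nabla f\|\le Cb_n$. The norm of $\nabla^2f$ is at most $C/\eps$ times the spectral radius of the matrix $(\Gamma_{ll'}/\sigma_l)$. By \eqref{cov}, the row sums of this nonnegative matrix are at most $C\omega_n$.

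By the first inequality in \eqref{smooth}, smoothing changes the centered norm by at most $C\sqrt\eps\,b_n$ in $L^2$. In particular $\Var f(X)\asymp b_n^2$ for small $\eps$, so the total variation distance is at most $C\omega_n/(\eps b_n)$. Refine the grid, let $n\to\infty$, and then let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
We condition on the window and show that this hardly changes the law of the linearized processes. Let $\mathcal T_n=\{t\in[0,\tau]:g(t)\ge m_n/(2n)\}$ and
\[
\eps_n=\int_{\mathcal T_n}\frac{dt}{\sqrt n\,g(t)},\qquad\eps_n'=\frac{m_n}n\int_{\mathcal T_n}\frac{dF}g.
\]
The integrands $1/(\sqrt ng)$ and $m_n/(ng)$ tend to zero at every $t<\tau$. On $\mathcal T_n$ they are bounded by $2\sqrt n/m_n=O(1)$ and by $2$. Hence $\eps_n\to0$ and $\eps_n'\to0$. By Lemma \ref{lem:mom}(c), the variable
\[
\Delta_n=\int_{\mathcal T_n}\bigl(|V_n-S_n|+|\hat V_n-\tilde S_n|+|\hat V_n'-\tilde S_n'|\bigr)\,dt
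\]
has mean at most $C\eps_n$.

\emph{Conditioning.} Give each individual of group $j$ a score, drawn uniformly between $g_j(X_i+)$ and $g_j(X_i)$. The scores are i.i.d.\ uniform on $(0,1)$, even if the censoring distribution has atoms. Almost surely, $X_i\ge t$ exactly when the score is at most $g_j(t)$. Let $p_j$ be the $m_n$-th smallest score in group $j$. Then
\[
\hat\tau_n=\max\{t\le\tau:g_1(t)\ge p_1,\ g_2(t)\ge p_2\}
\]
is a function of $p=(p_1,p_2)$. Fix $z>0$ and call $p$ \emph{good} if
\[
|n_jp_j-m_n|\le z\sqrt{m_n}\quad(j=1,2)\qquad\text{and}\qquad E(\Delta_n\mid p)\le\sqrt{\eps_n}.
\]
The inequalities of Chebyshev and Markov give $\limsup P(p\text{ is not good})\le C/z^2$. It therefore suffices to show that the conditional rejection probability tends to $\alpha$ along every deterministic sequence of good values of $p$.

Along such a sequence $\hat\tau_n$ is deterministic, tends to $\tau$, and eventually lies in $\mathcal T_n$. Let $\mu_n$ be Lebesgue measure on $[t_1,\hat\tau_n]$. For large $n$,
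\[
b_n=b(\mu_n)\ge c,\qquad\Lambda_n(\mu_n)\le\eps_n,\qquad m_nv(\hat\tau_n)/n\le\eps_n'.
\]
So Lemma \ref{lem:main} applies to a fresh, unconditioned sample with these measures $\mu_n$.

\emph{Coupling.} Call an individual of group $j$ \emph{late} if its score is at most $p_j$, and \emph{early} otherwise. Given $p$, the group consists, up to order, of $m_n-1$ independent late individuals, one individual with score $p_j$, and $n_j-m_n$ independent early individuals. A fresh group consists of $B_j\sim\mathrm{Bin}(n_j,p_j)$ late and $n_j-B_j$ early individuals.

Draw both samples from the same two i.i.d.\ sequences of late and early individuals. These sequences are independent of $B_j$, and each individual carries its own multipliers. At most $2|B_j-m_n|+2$ individuals belong to only one sample. The mean of this number is $O(\sqrt{m_n})$.

A late individual, including the one with score $p_j$, has no event before $\hat\tau_n$. Thus $\|\eta_i\|_{\mu_n}=0$, and \eqref{key} and Cauchy-Schwarz give
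\[
\|\xi_i\|_{\mu_n}\le C\int v\,d\mu_n=C\int\mu_n[u,\tau]\,dv(u)\le C\sqrt{v(\hat\tau_n)}\,b_n.
\]
For an early individual both norms have mean at most $Cb_n$, by \eqref{norm} and $p_j\to0$. So the expected $\|\cdot\|_{\mu_n}$-distance between the two versions of $S_n$, and likewise of $\tilde S_n$ and $\tilde S_n'$, is
\[
O\Bigl(\sqrt{m_n/n}\,\bigl(1+\sqrt{v(\hat\tau_n)}\bigr)b_n\Bigr)=O\Bigl(\bigl(\sqrt{m_n/n}+\sqrt{\eps_n'}\bigr)b_n\Bigr)=o(b_n).
\]
Also $E(\Delta_n\mid p)=o(b_n)$. Hence $(T_n(\hat\tau_n),\tilde T_n(\hat\tau_n),\tilde T_n'(\hat\tau_n))$ is asymptotically i.i.d.\ under the conditional laws. The multipliers remain independent of the data under these laws, so Lemma \ref{lem:triple} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $[t_1,\tau]=[0,1]$, $u_l=1-2^{-l}$ and $I_l=(u_l,u_{l+1}]$. Start with $n(0)=1$, $\gamma_0=1$ and $f_0=1/4$. For $l\ge1$ and a sample size $n=n(l)$, put
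\[
\eps_l=(m_n/\sqrt n)^{1/3},\qquad\gamma_l=\eps_l^2/\sqrt n,\qquad f_l=1/(\eps_l\sqrt n)\le n^{-1/3}.
\]
Since $\liminf m_n/\sqrt n=0$, we can choose increasing $n(l)$ recursively so that
\[
f_l\le2^{-l-2},\qquad\gamma_l<\gamma_{l-1},\qquad n(l-1)\gamma_l\le1/l,\qquad2^l\eps_l\le\sqrt{\gamma_{l-1}}/l.
\]
In both groups, let the cause 1 CIF spread the mass $f_l$ uniformly over $I_l$, and let there be no competing events before time $1$. Censor group 2 at time $1$. In group 1, use a censoring time that equals $u_{l+1}$ with probability $\gamma_l-\gamma_{l+1}$. Then $H_0$ and \eqref{model} hold, with $g_2\ge1/2$ and $\gamma_l/2\le g_1\le\gamma_l$ on $I_l$.

For $n=n(l)$ we have $n\gamma_l=m_n/\eps_l$, $n\gamma_{l+1}\to0$ and $n\gamma_lf_l=\eps_l\to0$. So, with probability tending to one, $\hat\tau_n=u_{l+1}$ and group 1 has no event after $u_l$. On this event $\hat V^{(1)}$ is constant after $u_l$. Lemma \ref{lem:mom}(b) and Markov's inequality give $q^*_{n,\alpha}(\hat\tau_n)=O_p(\gamma_{l-1}^{-1/2})$.

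On the same event $\hat F_1^{(1)}$ is constant on $I_l$, while $\int_0^1|V^{(2)}|\,dt=O_p(1)$. Therefore
\[
T_n(\hat\tau_n)\ge\sqrt n\inf_a\int_{I_l}|F-a|\,dt-O_p(1)=\frac{2^{-l-3}}{\eps_l}-O_p(1)\ge\frac l8\,\gamma_{l-1}^{-1/2}-O_p(1).
\]
The rejection probability tends to one along $n(l)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Since $m_n=o(n)$ and $g>0$ on $[0,\tau)$, we have $\hat\tau_n\xrightarrow p\tau$. For either endpoint, Lemma \ref{lem:mom}(a) gives $T_n/\sqrt n\xrightarrow p\int_{t_1}^\tau|F_1^{(1)}-F_1^{(2)}|\,dt$. This integral is positive by continuity. The same lemma gives $\alpha q^*_{n,\alpha}\le E^*\tilde T_n\le\tau\sqrt{n(Q^{(1)}+Q^{(2)})}=o_p(\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:whole}(b)]
Sufficiency follows from Lemmas \ref{lem:triple}, \ref{lem:main} and \ref{lem:cut}. Suppose that \eqref{crit} fails. We show that a bounded number of late events can change the bootstrap distribution substantially. Here $\|\cdot\|$ is the norm of $L^1[t_1,\tau]$.

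\emph{Step 1: a heavy tail.} On $\{1,2\}\times(0,\tau)$ consider the finite measure $\pi(j,dt)=g_j(t)\,dF(t)$ and the function $a(j,t)=(\tau-t)/g_j(t)$. Put $\ell(r)=\int_{a\le r}a^2d\pi$. We claim that
\begin{equation}\label{heavy}
0<\ell(r)\le Cr^2\pi(a>r)\qquad\text{along a sequence }r\to\infty.
\end{equation}
If not, then $\ell(2r)-\ell(r)\le4r^2\pi(a>r)=o(\ell(r))$. Summing over the sets $\{2^ir<a\le2^{i+1}r\}$ then gives $r\int_{a>r}a\,d\pi=o(\ell(r))$.

For $t$ near $\tau$ take $r=(\tau-t)/(2qg(t))$. For the group with $g_j(t)=g(t)$ we have $a>r$ on $[t,\tau-(\tau-t)/q]$. Using \eqref{reg} for the first bound below, and splitting the integral at $t$ for the second, we get
\[
r\int_{a>r}a\,d\pi\ge\frac{\theta(t)}{4q^2},\qquad\ell(r)\le2w(t)+2r(\tau-t)R(t)\le2w(t)+\theta(t).
\]
Along sequences $t\uparrow\tau$ with $r\to\infty$, this implies $\theta(t)=o(w(t))$. Along sequences with bounded $r$, we have $\theta(t)=2qr(\tau-t)R(t)\to0$. So \eqref{crit} would hold, and \eqref{heavy} follows.

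\emph{Step 2: the sample sizes.} For $r$ as in \eqref{heavy}, let $z_j=\inf\{t:a(j,t)>r\}$, with $\inf\emptyset=\tau$, and let $p_j=\int_{z_j}^\tau g_j\,dF$. Then $z_j\to\tau$. Passing to a subsequence and relabeling the groups, we may assume $p_1\ge p_2$. Then $p_1\ge\pi(a>r)/2>0$. Put
\[
n=\lceil1/p_1\rceil,\qquad\rho=r/\sqrt n,\qquad x=\tau-z_1,\qquad I=[\tau-x/q,\ \tau-x/(2q)].
\]
By \eqref{heavy}, $\ell(r)\le C\rho^2$. The definition of $z_1$ gives $g_1(z_1+)\le x/r$. Hence $nx/r\ge np_1/R(z_1)\to\infty$.

Let $\mathcal B$ be generated by the data of group 2 and the history of group 1 up to time $z_1$. Write
\[
V^\circ(t)=\hat V^{(1)}(t\wedge z_1)-\hat V^{(2)}(t\wedge z_2)=\sum_iG_if_i(t),
\]
where the sum runs over both groups and the $f_i$ are $\mathcal B$-measurable. Put $\hat B^2=\sum_i\|f_i\|^2$ and $\hat\sigma^2=\sum_if_i^2$.

Since $a\le r$ before $z_j$, we have $\sum_j\int_0^{z_j}(\tau-u)^2dv_j(u)\le\ell(r)$. For a cause 1 event at $u\le z_j$, $\|f_i\|^2\le n(\tau-u)^2/Y(u)^2$. For a cause 2 event, $\|f_i\|^2\le nY(u)^{-2}\int_{(u,z_j]}(\tau-t)^2d\hat F_1(t)$. So \eqref{chi} and Lemma \ref{lem:mom}(b) give
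\[
E\hat B^2\le C\rho^2,\qquad E\hat\sigma(t)^2\le C\rho^2/(\tau-t)^2.
\]
Group 2 has no cause 1 event in $(z_2,\tau]$ with probability at least $(1-Cp_2)^n\ge c$. Hence there are a constant $C_1$ and events $\mathcal A\in\mathcal B$, with probability bounded away from zero, on which group 2 has no such event and $\hat B+\int_I\hat\sigma\,dt\le C_1\rho$.

\emph{Step 3: late events in group 1.} Let $\mathcal E_d$ be the event that group 1 has exactly $d$ cause 1 events in $(z_1,\tau-x/q]$ and none in $(\tau-x/q,\tau]$. The expected counts in these two intervals are bounded. The first is bounded away from zero, by \eqref{reg} and the monotonicity of $g_1$.

Given $\mathcal B$, the individuals are independent, and each has such an event with probability at most $A_1(\tau)-A_1(z_1)\to0$. The conditional expected counts therefore have variances tending to zero. By the Poisson limit theorem, for each fixed $d\ge0$ there is $c(d)>0$ such that $P(\mathcal E_d\mid\mathcal B)\ge c(d)$ with probability tending to one.

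\emph{Step 4: two different bootstrap distributions.} Put $m^\circ=E^*\|V^\circ\|$, which is $\mathcal B$-measurable. By Efron-Stein, $\|V^\circ\|$ has conditional variance at most $\hat B^2$. On $\mathcal A\cap\mathcal E_0$ we have $\tilde T_n(\tau)=\|V^\circ\|$, and so for every $C_2>0$
\begin{equation}\label{low}
P^*(\tilde T_n(\tau)>m^\circ+C_2\rho)\le C_1^2/C_2^2.
\end{equation}

On $\mathcal A\cap\mathcal E_d$ we have $\tilde T_n(\tau)=\|V^\circ+W+W'\|$. Here $W$ and $W'$ come from Lemma \ref{lem:mom}(d) for group 1 and $s=z_1$, and they are zero before $z_1$. Put $\Sigma^2=nx^2\int_{(z_1,\tau]}dN_1/Y^2$. Outside an event of vanishing probability, at most $2nx/r$ exit times in group 1 exceed $z_1$, and $\hat h_1\ge\hat K(\tau)\ge K(\tau)/2$. Then
\[
\Sigma\ge\tfrac12\sqrt d\,\rho,\qquad E^*\|W\|^2\le\Sigma^2,\qquad E^*\|W'\|^2\le dQ\Sigma^2,\qquad E^*|W(t)|\ge c\Sigma/x\quad(t\in I).
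\]
The last bound uses H\"older's inequality and $EG_i^4<\infty$.

Under $P^*$, the processes $V^\circ$ and $W$ are independent and centered. Jensen's inequality gives $E^*|V^\circ+W|\ge\max(E^*|V^\circ|,E^*|W|)$ pointwise. Consequently
\[
E^*\tilde T_n(\tau)-m^\circ\ge\int_I(E^*|W|-\hat\sigma)\,dt-E^*\|W'\|\ge c\Sigma-C_1\rho-\sqrt{dQ}\,\Sigma.
\]
Also $E^*(\tilde T_n(\tau)-m^\circ)^2\le3(C_1^2\rho^2+\Sigma^2+dQ\Sigma^2)$. Recall that $Q\xrightarrow p0$. By the Paley-Zygmund inequality there is $c_1>0$, not depending on $d$, such that for every large fixed $d$
\begin{equation}\label{high}
P^*(\tilde T_n(\tau)>m^\circ+c_1\sqrt d\,\rho)\ge c_1
\end{equation}
on $\mathcal A\cap\mathcal E_d$, outside an event of vanishing probability.

Choose $C_2$ with $C_1^2/C_2^2\le c_1/2$, and then a large $d$ with $c_1\sqrt d\ge C_2$. The distribution function of $T_n(\tau)$, evaluated at $m^\circ+C_2\rho$, is $\mathcal B$-measurable. By \eqref{low} and \eqref{high}, it differs from the bootstrap distribution function at that point by at least $c_1/4$, either on $\mathcal E_0$ or on $\mathcal E_d$. Which of the two applies is determined by $\mathcal B$. By Steps 2 and 3, the supremum in \eqref{cons} is therefore at least $c_1/4$ with probability bounded away from zero along our sample sizes.
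\end{proof}

\end{document}
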